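# Sampling Rounds in Private Worst-group Risk Minimization without a Trusted Curator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much adaptive sampling can improve differentially private (DP) worst-group risk minimization when the groups are divided between two or more curators who do not trust each other. For $p$ groups, dimension $d$ and $K$ samples, Zhou and Bassily obtained excess risk $\tilde O\big(\sqrt{p/K}+\frac{p\sqrt d}{K\epsilon}\big)$. They showed that this is nearly optimal if every group contributes $K/p$ samples. We prove that every $(\epsilon,\delta)$-DP protocol that requests its samples in $r$ adaptive rounds has excess risk
$$\Omega\Big(\min\Big\{\frac1{r^{3/2}},\ \frac{p\sqrt d}{r^3K\epsilon}\Big\}\Big),$$
provided $p\gtrsim r^2$, $d\gtrsim r^3\log^2p$ and $\delta\le1/K$. The bound allows unlimited communication within a round. It also applies to centralized algorithms that see the data only through sums with Gaussian noise.

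We complement it with two protocols. The first attains the Zhou–Bassily rate in one round, so that rate is nearly optimal for any polylogarithmic number of rounds. The second attains excess risk $\alpha$ with $\tilde O(\alpha^{-2/3})$ rounds and $\tilde O((p+\sqrt d)\,\mathrm{poly}(1/\alpha)/\epsilon)$ samples. Hence $\tilde\Theta(\alpha^{-2/3})$ rounds are necessary and sufficient to replace the product $p\sqrt d$ in the sample complexity by a sum.

## 1 Introduction

In worst-group risk minimization, one model must serve $p$ populations with unknown distributions $D_1,\dots,D_p$. Given a convex loss $\ell$ on a parameter set $\mathcal W\subset\mathbb R^d$, the objective is
$$\min_{w\in\mathcal W}\Big\{R(w):=\max_{i\in[p]}L_{D_i}(w)\Big\},\qquad L_{D_i}(w):=\mathbb E_{z\sim D_i}\,\ell(w,z).\tag{1}$$
The learner has a budget of $K$ samples and chooses which groups to draw them from.

Zhou and Bassily [ZB24] introduced the private version of (1) and proved the excess risk bound
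$$\tilde O\Big(\sqrt{\frac pK}+\frac{p\sqrt d}{K\epsilon}\Big).\tag{2}$$
The second term charges every group the full privacy cost of a $d$-dimensional problem. Their matching lower bound assumes an even split of the budget. Its hard instance has only one relevant group, so it says little about a learner who may run a pilot study and then reallocate. Their second algorithm does avoid the product $p\sqrt d$, but it decides anew where to sample after every two records.

Collecting sensitive data is slow, and a learner may be able to revise its collection plan only a few times. The records also often stay with separate institutions, each of which must protect them from the others. We ask how far (2) can be improved under these two conditions.

### 1.1 Contribution

In our model, curators hold the groups and the whole public transcript must be private. Samples are requested in at most $r$ rounds. Communication and computation are unrestricted.

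Our main result is the lower bound
$$\Omega\Big(\min\Big\{r^{-3/2},\ \frac{p\sqrt d}{r^3K\epsilon}\Big\}\Big)$$
of Theorem 2. It holds as soon as no curator has more than two thirds of the groups, so two curators are enough. Thus $r$ rounds improve (2) by a factor of at most $\tilde O(r^3)$. The proof hides a chain of relevant groups among decoys. Neither curator can locate the chain in its own data, and privacy conceals each link until one of its endpoints has been sampled heavily.

Next, we give a protocol with excess risk $\tilde O\big(\sqrt{p/K}+\frac p{K\epsilon}+\frac{p\sqrt d}{\sqrt r\,K\epsilon}\big)$ for $r\le p^{2/3}$ (Theorem 6). For $r=1$ it attains (2) without a trusted curator. Together with the lower bound, this shows that (2) is the minimax rate, up to logarithms, for any polylogarithmic number of rounds.

Finally, we show that the term $r^{-3/2}$ is tight up to logarithms (Theorem 8). The minimax risk therefore has a plateau:
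$$\text{it equals }\tilde\Theta(r^{-3/2})\quad\text{whenever}\quad \tilde O\big(pr^{10}+\sqrt d\,r^4\big)\le K\epsilon\le \frac{p\sqrt d}{r^{3/2}}.$$
In this range, accuracy is determined by the number of rounds alone. For example, if $\epsilon=1$, $d=p^2$, $K=p^{3/2}$ and $\delta=1/K$, then the minimax risk is $\tilde\Theta(r^{-3/2})$ for all $r\le p^{1/21}$.

The lower bound extends to the central model of [ZB24] for algorithms built from Gaussian-noised sums. It does not extend to all central algorithms: Appendix D shows that a single trusted curator can avoid the product $p\sqrt d$ in two rounds.

### 1.2 Related Work

Without privacy, the optimal rate for (1) is $\tilde\Theta(\sqrt{p/K})$ [HJZ22, SGGJ22]. The closest private work is [ZB24]. Since then, [BGM24] studied private saddle point problems in non-Euclidean geometries, and [CSL26] gave a practical noisy-gradient method for fixed group datasets. These works assume a trusted curator and do not give lower bounds on sampling rounds. Our privacy requirement is an on-demand version of two-party DP [MMP+10] and of inter-silo record-level DP. Under the latter, optimal rates are known for the *average* risk with fixed datasets [LR23, GLZW24].

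Sampling rounds were studied without privacy in [HMQ25]. For realizable classification, they prove that $r$ rounds force an overhead of roughly $p^{1/r}$, which disappears after logarithmically many rounds. Their polynomial lower bounds hold in an abstract oracle model. Our lower bound is polynomial and places no restriction on how the samples are processed.

The exponent $2/3$ is familiar from ball-oracle acceleration. Reference [CJJS21] shows that minimizing a maximum of $p$ functions takes $\tilde\Theta(p\alpha^{-2/3})$ first-order queries when $p$ is large. We borrow their idea of a chain of length $\alpha^{-2/3}$ hidden among many functions, and their use of the softmax inside small balls. Their lower bound relies on the locality of the oracle. Here a single record reveals an entire loss function to its curator, so the chain has to be hidden in a different way.

Our construction also draws on pointer chasing [NW93], which was used for local privacy in [JMR20], and on maxima of exponentially many linear functions [Fel16]. Our information lemma combines a max-information argument for product distributions [RRST16] with hypercontractivity. Comparing information about a sample with information about its parameter, through strong data processing, appears in [FKL25] and, for privacy lower bounds, in [NSS26].

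## 2 Preliminaries

The set $\mathcal W$ is compact and convex, with diameter at most $1$. Each $\ell(\cdot,z)$ is convex and $1$-Lipschitz, with values in $[0,1]$. This is the setting of [ZB24] with all scale parameters equal to one. Subgradients refer to a convex $1$-Lipschitz extension to $\mathbb R^d$.

We write $L_S$ for the average loss on a batch $S$, and $B(c,a)$ for the Euclidean ball with center $c$ and radius $a$. The *excess risk* of $w$ is $R(w)-\min_{\mathcal W}R$. Throughout, $0<\epsilon\le1$, and $\tilde O$ hides factors polylogarithmic in the problem parameters, including $1/\delta$.

**Protocols:** Each group has an infinite sequence of records and is assigned to one curator. For accuracy statements, all records are independent and those of group $i$ have law $D_i$. The assignment is *balanced* if no curator holds more than $2p/3$ groups.

**Definition 1.** In an *$r$-round protocol with budget $K$*, a server and the curators exchange finitely many public messages, using independent private coins.

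- At most $r$ of the server's messages are *requests*. A request specifies how many further records of each group are delivered to that group's curator. At most $K$ records are requested in total.
- A curator's messages may depend on the transcript and on the records it has received. The server sees only the transcript, and its last message is the output.

The protocol is *$(\epsilon,\delta)$-DP* if, whenever two inputs differ in one record, their transcripts satisfy $\Pr[\Pi\in E]\le e^\epsilon\Pr[\Pi'\in E]+\delta$ for all events $E$.

**Rectangle property:** We assume that each message has a density with respect to a reference measure that depends only on earlier messages. This covers bit strings and Gaussian messages. If the curators are split into two sides with inputs $S$ and $S'$, then multiplying the conditional densities of the messages shows that a transcript $\pi$ has density of the form $a_\pi(S)\,b_\pi(S')$.

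**Gaussian messages:** Let $\rho=\epsilon/(2\sqrt{\log(e/\delta)})$. Consider a message with noise $\mathcal N(0,\sigma^2I)$ and sensitivity at most $\Delta$ to some record, where $\sigma$ and $\Delta$ are determined by earlier messages. We say that it *costs* that record $\Delta^2/\sigma^2$. Suppose all curator messages have this form, and every record has total cost at most $\rho^2$ on every transcript. Then the protocol is $\rho^2/2$-zCDP by [FZ21], and hence $(\epsilon,\delta)$-DP by [BS16].

## 3 Lower Bound via Hidden Pointer Chasing

In this section, we arrange the groups in layers that alternate between two sides. Each group holds a random *key* and an exponentially long *table* of random keys. A link from one group to a group in the next layer is made by copying the first group's key into the second group's table. The links form disjoint paths, and an accurate model must predict a label at the end of one designated path.

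To detect a link, the curators must reveal either much of the key or a very large amount of information about the table. With few samples, privacy permits neither. Each round of sampling therefore advances only a few steps along the path.

### 3.1 Instance description

We use the parameters
$$k=20r,\qquad m=2\Big\lfloor\frac p{3k}\Big\rfloor,\qquad b=\Big\lfloor\frac dk\Big\rfloor,\qquad h=\Big\lfloor\frac{\sqrt{d/k^3}}{1200}\Big\rfloor,$$
$$\Lambda=40h^2,\qquad A=\lceil e^{5\Lambda}\rceil,\qquad n=\Big\lfloor\frac{400K}p\Big\rfloor,\qquad q=\min\Big\{1,\frac{hp}{400K\epsilon}\Big\}.$$
Note that $nq\le h/\epsilon$.

**Layers:** In a balanced assignment, the curators can be split into two sides with at least $p/3$ groups each. Indeed, take one curator with at least $p/3$ groups if there is one, and otherwise add curators until $p/3$ is reached. Form $k$ layers of $m$ groups, called *nodes*, with odd layers on one side and even layers on the other. One node of layer $1$ is the *source*. Half of the nodes of layer $k$ have label $0$, and the rest have label $1$.

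**Keys:** A *key in dimension $D$* is a tuple of rows $X=(x_1,\dots,x_h)$ with $x_j=\theta+g_j$, where $\theta,g_1,\dots,g_h$ are independent $\mathcal N(0,I_D)$ vectors. We call $\theta$ its *center*. Every node $v$ has its own key $X_v^0$ and a table of keys $X_v^1,\dots,X_v^A$, all in dimension $b$.

**Wiring:** A *wiring* $\sigma$ consists of a matching between layers $t$ and $t+1$ for each $t<k$. The edges of that matching are the *links at level $t$*. Given $\sigma$, first draw all keys independently. Then, for each link $(v,v')$, overwrite a uniformly random entry of the table of $v'$ with $X_v^0$.

In the hard instance, the matchings are perfect, uniform and independent. We let $v_1,\dots,v_k$ be the path that starts at the source.

**Losses:** The parameter is $w=(u_1,\dots,u_{k-1},y)/(2\sqrt k)$, padded with zeros, where each $u_t$ lies in the unit ball of $\mathbb R^b$ and $y\in[0,1]$. Let $z_{v,j}^a$ be the coordinatewise sign of row $j$ of $X_v^a$, divided by $\sqrt b$. For a node $v$ in layer $t$ and $j\in[h]$, define $f_{v,j}=\mathrm{in}_{v,j}-\mathrm{out}_{v,j}$, where
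$$\mathrm{in}_{v,j}=\begin{cases}\max_{a\in[A]}\langle u_{t-1},z^a_{v,j}\rangle&t>1,\\ 1/2&v\text{ is the source},\\0&\text{otherwise},\end{cases}\qquad 
\mathrm{out}_{v,j}=\begin{cases}\langle u_t,z^0_{v,j}\rangle&t<k,\\ \frac12\big(1-|y-\mathrm{label}(v)|\big)&t=k.\end{cases}$$

With probability $1-q$, a record of node $v$ is blank and has constant loss $1/2$. Otherwise it has a uniformly random index $j\in[h]$ and describes the loss $\frac12+f_{v,j}/(4\sqrt k)$. Groups that are not nodes produce only blanks.

Each $f_{v,j}$ is convex, bounded by $2$ in absolute value, and $2\sqrt{2k}$-Lipschitz in $w$. So the assumptions of Section 2 hold.

**Theorem 2.** *There are universal constants $c,C>0$ such that the following holds. Let $p\ge Cr^2$, $d\ge Cr^3\log^2p$ and $\delta\le1/K$, and let the assignment be balanced. For the domain and loss above, every $(\epsilon,\delta)$-DP $r$-round protocol with budget $K$ has, for some $D_1,\dots,D_p$, expected excess risk at least*
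$$c\,\min\Big\{\frac1{r^{3/2}},\ \frac{p\sqrt d}{r^3K\epsilon}\Big\}.$$

**Remarks:**

- For a small enough constant $c'$, reaching excess risk $\alpha$ in $r\le c'\alpha^{-2/3}$ rounds requires $K=\Omega\big(p\sqrt d/(r^3\alpha\epsilon)\big)$. In particular, it requires $K=\Omega(\alpha p\sqrt d/\epsilon)$.

- Consider a *central* $r$-round algorithm that sees its data only through adaptively chosen sums of per-record vectors with Gaussian noise, at total cost at most $\rho^2$ per record. Weighted noisy gradient descent and tree aggregation have this form. Split the groups into two halves, and let each half publish its share of every sum with half of the variance. The output law is unchanged and the costs double, which gives a $(\sqrt2\epsilon,\delta)$-DP protocol. So for $\epsilon\le1/2$, Theorem 2 applies to such algorithms as well.

The proof uses three lemmas, which are proved in Appendix A. The first bounds the information that a private map reveals about a key. We will apply it to a whole table, so it matters that neither the bound nor its failure probability depends on the dimension.

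**Lemma 3.** *Let $X$ be a key in any dimension, and let $\Pi$ be a randomized function of $X$ with density $P(\pi\mid X)$. Suppose that this function is $(\epsilon_j,\delta_j)$-DP with respect to changing row $j$, where $\sum_j\epsilon_j\le3h$. Then*
$$\Pr\Big[\frac{P(\Pi\mid X)}{P(\Pi)}>e^{\Lambda}\Big]\le e^{-h}+2\sum_j\delta_j .$$

Call a node *heavy* once more than $n$ of its records have been requested. For a set $U$ of nodes, let $\Pi_U$ be the transcript up to and including the first request that makes a node of $U$ heavy. If there is no such request, $\Pi_U$ is the whole transcript. The second lemma says that a link is invisible until one of its endpoints becomes heavy.

**Lemma 4.** *Let two wirings differ only in the presence of one link, and let $U$ contain both of its endpoints. Then the laws of $\Pi_U$ under the two wirings have total variation distance at most $\beta:=5e^{-h}+64n\delta$.*

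If $C$ is large enough, the hypotheses of Theorem 2 give $h\ge\log p$ and $n\delta\le400/p$. Hence $\beta=O(1/p)$, and
$$6rk\beta\le1/20.\tag{3}$$

By Lemma 4, two links with no heavy endpoint can be crossed with almost no effect on the transcript. This makes the continuation of the designated path nearly uniform, and leads to the third lemma.

**Lemma 5.** *Under the hypotheses of Theorem 2, the coordinate $y$ of the output satisfies $\mathbb E\,|y-\mathrm{label}(v_k)|\ge1/5$ on the hard instance.*

*Proof of Theorem 2.* Let $\bar f_v=\frac1h\sum_jf_{v,j}$, and let $\bar f_v=0$ for groups that are not nodes. Then $L_{D_v}=\frac12+\frac q{4\sqrt k}\bar f_v$.

**Risk of the output:** The key of $v_t$ is in the table of $v_{t+1}$, so $\mathrm{in}_{v_{t+1},j}\ge\mathrm{out}_{v_t,j}$. Summing along the path gives, for every parameter,
$$\max_v\bar f_v\ \ge\ \frac1k\sum_{t=1}^k\bar f_{v_t}\ \ge\ \frac{|y-\mathrm{label}(v_k)|}{2k}.$$
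By Lemma 5, the expectation of this quantity at the output is at least $1/(10k)$.

**Optimal risk:** Take $y=\mathrm{label}(v_k)$ and $u_t=\mathrm{sign}(\theta_t)/\sqrt b$, where $\theta_t$ is the center of the key of $v_t$. Given the wiring and the overwritten positions, each inner product in the losses is an average of $b$ independent signs. If $u_t$ is paired with the key of $v_t$ or with its copy, the mean is $\frac2\pi\arcsin\frac1{\sqrt2}=\frac12$. Otherwise the mean is $0$.

Let $\kappa$ be the largest deviation of these inner products from their means. There are at most $ph(A+1)$ of them. Since $h\ge\log p$ and $b\ge d/(2k)$,
$$\mathbb E\kappa\le\sqrt{\frac{2\log(2ph(A+1))}b}\le\sqrt{\frac{812\,h^2k}d}\le\frac1{40k}.$$
Nodes on the path have $\mathrm{in}\le\frac12+\kappa$ and $\mathrm{out}\ge\frac12-\kappa$. All other nodes have $\mathrm{in}\le\kappa$ and $\mathrm{out}\ge-\kappa$. So $\max_v\bar f_v\le2\kappa$ at this parameter.

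The excess risk, averaged over the instance, is therefore at least
$$\frac q{4\sqrt k}\Big(\frac1{10k}-\frac1{20k}\Big)=\frac q{80k^{3/2}}.$$
Some fixed instance attains at least this average. Substituting $q$, $h$ and $k$ completes the proof. ∎

## 4 Phased Noisy Reweighting

In this section, we attain (2) in one round without a trusted curator, and gain a factor of about $\sqrt r$ in the $p\sqrt d$ term from $r$ rounds. The protocol places noisy group reweighting, which [ZB24] used for the empirical objective, inside the localization scheme of [FKT20]. A group is sampled again only when it has accumulated a large weight.

### 4.1 Algorithm description

**Algorithm 1 (Phased noisy reweighting).** The inputs are a power of two $T$, an integer $Q\ge1$ and a point $c_0\in\mathcal W$. Set
$$J=\log_2T,\qquad n_0=\Big\lceil T+\frac{\sqrt{T+4dT/Q}}\rho\Big\rceil,\qquad n_1=\Big\lceil T+\frac{\sqrt{T+4dT}}\rho\Big\rceil .$$

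1. Request $J+1$ *small* batches of size $n_0$ from every group.
2. For each phase $j=0,\dots,J$, do the following.
   - Set $\mu_j=2^j/\sqrt T$, $\psi(w)=\frac{\mu_j}2\|w-c_j\|^2$ and $\mathcal W_j=\mathcal W\cap B(c_j,1/\mu_j)$.
   - Let $w_1=c_j$, let $\lambda_1$ be uniform on $[p]$, and let $S_i$ be an unused small batch of group $i$.
   - For $t=1,\dots,T$:
     - If $\sum_{s\le t}\lambda_{s,i}$ exceeds $T/Q$ for the first time, request a *large* batch of size $n_1$ from group $i$ and make it $S_i$.
     - For each $i$, its curator publishes $y_{t,i}=L_{S_i}(w_t)+\mathcal N(0,1)$ and $g_{t,i}=\lambda_{t,i}\nabla L_{S_i}(w_t)+\mathcal N(0,\lambda_{t,i}I/d)$.
     - Set $w_{t+1}=\mathrm{Proj}_{\mathcal W_j}\big(w_t-(\sum_ig_{t,i}+\nabla\psi(w_t))/\sqrt T\big)$.
     - Set $\lambda_{t+1,i}\propto\lambda_{t,i}\exp(y_{t,i}/\sqrt T)$.
   - Set $c_{j+1}=\frac1T\sum_tw_t$.
3. Output $c_{J+1}$.

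**Theorem 6.** *For every assignment of groups to curators and every $1\le r\le p^{2/3}$, there is an $(\epsilon,\delta)$-DP $r$-round protocol with budget $K$ and expected excess risk*
$$\tilde O\Big(\sqrt{\frac pK}+\frac p{K\epsilon}+\frac{p\sqrt d}{\sqrt r\,K\epsilon}\Big).$$

The batches are reused and switched adaptively, so there is no single empirical problem to which a stability argument applies. We instead compare each batch with a fixed quadratic model at the population solution.

**Lemma 7.** *Fix $\mu>0$, $w^*\in\mathcal W$ and subgradients $g_i^*\in\partial L_{D_i}(w^*)$. Consider at most $2p$ batches, each consisting of at least $n$ independent records of one group. There is a random variable $\xi$ with $\mathbb E\xi\le\frac4{\mu n}+\sqrt{\frac{\log(4p)}{2n}}$ such that, for every batch $S$ of every group $i$ and all $w\in\mathcal W$,*
$$L_S(w^*)\le L_{D_i}(w^*)+\xi,\qquad L_S(w)\ge L_{D_i}(w^*)+\langle g_i^*,w-w^*\rangle-\frac\mu4\|w-w^*\|^2-\xi .$$

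The proofs of Lemma 7 and Theorem 6 are in Appendix B.

## 5 Removing the Product in $\tilde O(\alpha^{-2/3})$ Rounds

In this section, we match the first term of Theorem 2. The cost of privately evaluating a group's loss does not depend on $d$. Only gradients are expensive, so we use each round to decide which groups will supply them.

Fix $\alpha\in(0,1/2]$ and set
$$\gamma=\frac{\alpha}{\log(ep)},\qquad\tau=\gamma^{2/3},\qquad\zeta=\frac{\alpha\gamma}{128},\qquad f(w)=\gamma\log\sum_ie^{L_{D_i}(w)/\gamma}.$$
The function $f$ is convex and $1$-Lipschitz, and $R\le f\le R+\alpha$. Its weights $\lambda_i(w)\propto e^{L_{D_i}(w)/\gamma}$ change by a bounded factor inside a ball of radius $\gamma$. As in [CJJS21], indices drawn at the center can therefore serve the whole ball. Our outer loop is a simple form of ball acceleration, written in the style of level methods [Lan15].

### 5.1 Algorithm description

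**Evaluation at $w$:** For each group, its curator publishes $L_S(w)+\mathcal N(0,(n_v\rho)^{-2})$, using an unused batch $S$ of size $n_v$. We write $\tilde f(w)$ and $\tilde\lambda(w)$ for $f(w)$ and $\lambda(w)$ computed from these values. The number of evaluations is known in advance, so all of their batches are requested in the first round.

**Local solver on a compact convex set $\mathcal C\subseteq\mathcal W\cap B(c,\gamma)$ containing $c$:**

1. Evaluate at $c$, and draw $i_1,\dots,i_N$ independently from $\tilde\lambda(c)$.
2. In one request, obtain a fresh batch $S_s$ of $\lceil2\sqrt d/\rho\rceil$ records from group $i_s$, for every $s\in[N]$.
3. Set $w_1=c$. For $s=1,\dots,N$:
   - Evaluate at $w_s$.
   - The curator of $i_s$ publishes $\nabla L_{S_s}(w_s)+\mathcal N(0,I/d)$.
   - Let $g_s$ be this vector multiplied by $\min\{e^3,\tilde\lambda_{i_s}(w_s)/\tilde\lambda_{i_s}(c)\}$.
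   - Set $w_{s+1}=\mathrm{Proj}_{\mathcal C}(w_s-\gamma g_s/\sqrt N)$.
4. Return $\bar w=\frac1N\sum_sw_s$ and $\bar g=\frac1N\sum_sg_s$.

**Algorithm 2 (Accelerated sampling).** Start from any $x\in\mathcal W$. For $\Delta=1,\frac12,\frac14,\dots$, as long as $\Delta>\alpha$, set $v=x$ and repeat the following steps $\lceil10/\tau\rceil$ times.

1. Let $Z=\mathcal W\cap B(v,\sqrt\tau)$. Run the local solver on $\mathcal C=(1-\tau)x+\tau Z$ with center $c=(1-\tau)x+\tau v$.
2. Evaluate at $\bar w$ and $x$. If $\tilde f(\bar w)\le\tilde f(x)-\tau\Delta/4$, *accept* and set $x=\bar w$.
3. Otherwise *reject*, and replace $v$ by its projection onto
$$H=\Big\{z\in\mathcal W:\ \langle\bar g,z\rangle\le\min_{z'\in Z}\langle\bar g,z'\rangle-\frac\alpha{16}\Big\},$$
provided this set is nonempty.

Output the final $x$.

**Theorem 8.** *For every assignment of groups to curators, and suitable $n_v$ and $N$, Algorithm 2 is $(\epsilon,\delta)$-DP and has expected excess risk at most $3\alpha$. It uses*
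$$O\Big(\Big(\frac{\log(ep)}\alpha\Big)^{2/3}\log\frac1\alpha\Big)\ \text{rounds}\qquad\text{and}\qquad\tilde O\Big(\frac p{\alpha^{20/3}\epsilon}+\frac{\sqrt d}{\alpha^{8/3}\epsilon}\Big)\ \text{records}.$$

The proof is in Appendix C. Let $\mathfrak R_r(K)$ denote the minimax expected excess risk of $(\epsilon,\delta)$-DP $r$-round protocols with budget $K$, for the worst domain and loss.

**Corollary 9.** *Assume the hypotheses of Theorem 2.*

1. *If $K\ge p$ and $r$ is polylogarithmic, then $\mathfrak R_r(K)=\tilde\Theta\big(\min\{1,\sqrt{p/K}+\frac{p\sqrt d}{K\epsilon}\}\big)$.*
2. *There is $K_0=\tilde O\big((pr^{10}+\sqrt d\,r^4)/\epsilon\big)$ such that $\mathfrak R_r(K)=\tilde\Theta(r^{-3/2})$ whenever $K_0\le K\le\frac{p\sqrt d}{r^{3/2}\epsilon}$.*

*Proof.* For the first claim, the upper bound is Theorem 6 with one round. The lower bound combines Theorem 2 with the non-private $\Omega(\sqrt{p/K})$ bound of [SGGJ22], which allows fully adaptive sampling. For the second claim, combine Theorem 2 with Theorem 8 at $\alpha=\tilde\Theta(r^{-3/2})$. If this value of $\alpha$ exceeds $1/2$, the upper bound is trivial. ∎

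## 6 Conclusion

When the groups are divided in a balanced way between at least two curators, polylogarithmically many sampling rounds cannot improve the rate of [ZB24] beyond logarithmic factors. Removing the product $p\sqrt d$ at accuracy $\alpha$ takes $\tilde\Theta(\alpha^{-2/3})$ rounds.

We have not determined the exact power of $r$ gained for budgets above the plateau. Theorems 2 and 6 place it between $1/2$ and $3$. It also remains open whether the lower bound holds with records of polynomial length.

## A Missing Proofs in Section 3

### A.1 Proof of Lemma 3

Let $G_\pi(X)=P(\pi\mid X)/P(\pi)$ and $F_\pi(\theta)=P(\pi\mid\theta)/P(\pi)$. For fixed $\pi$, both have mean one under the prior. Write $G=G_\Pi(X)$ and $F=F_\Pi(\theta)$. We compare $G$ and $F$ in two ways.

**Privacy:** Given $\theta$, the rows are independent. Hence the laws $P_j=P(\cdot\mid\theta,x_1,\dots,x_j)$ satisfy $P_j(E)\le e^{\epsilon_j}P_{j-1}(E)+\delta_j$ for every event $E$.

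Take $E$ to be the set where the ratio of their densities exceeds $2e^{\epsilon_j}$. Then $P_j(E)\le P_j(E)/2+\delta_j$, so $P_j(E)\le2\delta_j$. The product of the $h$ density ratios is $G/F$. So, except with probability $2\sum_j\delta_j$,
$$\log G\le\log F+4h.\tag{4}$$

**Hypercontractivity:** We use the two-function Gaussian hypercontractive inequality [OD14]. It states that if $V,V'$ are $\omega$-correlated standard Gaussian vectors of any dimension, then nonnegative functions satisfy
$$\mathbb E[f_1(V)f_2(V')]\le\|f_1\|_{1+\omega}\|f_2\|_{1+\omega}.$$

After rescaling, the row average $\bar x$ and $\theta$ form such a pair, with $\omega^2=h/(h+1)$. Moreover, $X$ and $\theta$ are independent given $\bar x$. Since conditional expectation contracts norms, the inequality also holds for functions $f_1(X)$ and $f_2(\theta)$.

Put $\nu=1/(1+\omega)$. For each $\pi$, we get $\mathbb E[G_\pi(X)^\nu F_\pi(\theta)^\nu]\le1$ under the prior. The joint law of $((\theta,X),\Pi)$ has density $G$ with respect to the product of its two marginals. Integrating over $\pi$ therefore gives $\mathbb E[G^{\nu-1}F^\nu]\le1$. By Markov's inequality, except with probability $e^{-h}$,
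$$\nu\log F-(1-\nu)\log G\le h.\tag{5}$$

Inequalities (4) and (5) imply $(2\nu-1)\log G\le5h$. Since
$$2\nu-1=\frac{1-\omega^2}{(1+\omega)^2}\ge\frac1{8h},$$
we conclude that $\log G\le40h^2$. ∎

### A.2 Proof of Lemma 4

Let the link be $(v,v')$. Write $X$ for the key of $v$ and $Y=(Y^1,\dots,Y^A)$ for the table of $v'$. Without the link, $X$ and $Y$ are independent. With the link, $Y$ has the same law and $X=Y^a$ for a uniformly random $a$.

Condition on all other keys and tables. Also condition on the *pattern*, meaning the positions of the blank records and the indices of the other records. These variables have the same law under both wirings and are independent of $(X,Y)$. It therefore suffices to bound the expected conditional distance.

The nodes $v$ and $v'$ are on opposite sides, so $\Pi_U$ has density $a_\pi(X)b_\pi(Y)$. Let
$$G_\pi=\frac{a_\pi}{\mathbb E\,a_\pi(X)},\qquad G'_\pi=\frac{b_\pi}{\mathbb E\,b_\pi(Y)}.$$
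We use the subscript $0$ for the wiring without the link, and abbreviate $\Pi_U$ to $\Pi$. Define
$$\eta=\Pr\nolimits_0[G_\Pi(X)>e^\Lambda],\qquad\eta'=\Pr\nolimits_0[G'_\Pi(Y)>e^\Lambda].$$

**Bounding $\eta$ and $\eta'$:** The stopped transcript is private and depends on only the first $n$ records of $v$. Suppose that $N_j$ of these have index $j$. By group privacy, the map $X\mapsto\Pi$, with $Y$ as internal randomness, is $(\epsilon_j,\delta_j)$-DP in row $j$ for
$$\epsilon_j=N_j\epsilon,\qquad\delta_j=N_je^{N_j\epsilon}\delta .$$
Over the pattern, $N_j\sim\mathrm{Bin}(n,q/h)$ and $\sum_jN_j\sim\mathrm{Bin}(n,q)$. Using $nq\le h/\epsilon$ and $e^\epsilon-1\le(e-1)\epsilon$, we obtain
$$\Pr\Big[\sum_j\epsilon_j>3h\Big]\le e^{-3h+(e-1)h}\le e^{-h},$$
$$\mathbb E\sum_j\delta_j=nq\,\delta e^\epsilon\Big(1+\frac qh(e^\epsilon-1)\Big)^{n-1}\le16n\delta .$$
Lemma 3 now gives $\mathbb E\eta\le2e^{-h}+32n\delta$. The table $Y$ is a single key in dimension $Ab$, so the same bound holds for $\mathbb E\eta'$.

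**Bounding the distance:** The likelihood ratio of $\pi$ with the link to $\pi$ without it is
$$\mathbb E_Y\Big[G'_\pi(Y)\,\frac1A\sum_aG_\pi(Y^a)\Big]=\mathbb E_0\Big[\frac1A\sum_aG_\pi(Y^a)\ \Big|\ \Pi=\pi\Big],$$
where $\mathbb E_Y$ is over the prior. Define
$$M_\pi(Y)=\frac1A\sum_aG_\pi(Y^a)\,\mathbf 1\{G_\pi(Y^a)\le e^\Lambda\},$$
and let $\bar M_\pi\le 1$ be its mean under the prior. By Jensen's inequality, the conditional total variation distance is at most $\mathbb E_0(1-M_\Pi(Y))_+$.

We have $\mathbb E_0[1-\bar M_\Pi]=\eta$. Under the prior, $M_\pi(Y)$ has variance at most $e^\Lambda/A$. The posterior of $Y$ has density $G'_\pi$ with respect to the prior. Splitting according to whether $G'_\Pi(Y)>e^\Lambda$ gives
$$\mathbb E_0(1-M_\Pi(Y))_+\le\eta'+\eta+e^\Lambda\sqrt{e^\Lambda/A}\le\eta+\eta'+e^{-h}.$$
Averaging over the conditioning yields $5e^{-h}+64n\delta$. ∎

### A.3 Proof of Lemma 5

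By adding empty requests, we may assume that there are exactly $r$ requests. Let $H_s$ be the set of heavy nodes after request $s$, with $H_0=\emptyset$. Let $\Pi^s$ be the transcript up to and including request $s+1$, and let $\Pi^r$ be the whole transcript. The budget gives
$$|H_r|\le p/400\le3km/400.$$

A link at level $t$ is *$s$-exposed* if either of the following holds:

- one of its endpoints is in $H_s$;
- layers $t$ and $t+1$ together contain more than $m/4$ nodes of $H_s$.

Otherwise it is *$s$-hidden*. Exposure persists as $s$ increases. For $s=r$, the first condition accounts for at most $2|H_r|$ links and the second for at most $8|H_r|$. So at most $3km/40$ links are ever exposed.

Let $O_{s,t}$ be the set of nodes of layer $t+1$ whose incoming link is $s$-hidden. If this set is nonempty, it has at least $3m/4$ elements.

Set $T_0=1$. For $s\ge1$, let $T_s$ be the first level after $T_{s-1}$ at which the designated path has an $s$-hidden link. If there is none, set $T_s=k$.

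**Step 1: the continuation is nearly uniform.** Fix $0\le s\le r$ and $t<k$. Let $\varphi(v)\in[0,1]$ be a function of a node $v$ of layer $t+1$. It may also depend on $\Pi^s$ and on the matchings at levels greater than $t$. We claim that
$$\Big|\mathbb E\Big[\mathbf 1\{T_s=t\}\Big(\varphi(v_{t+1})-\frac1{|O_{s,t}|}\sum_{v\in O_{s,t}}\varphi(v)\Big)\Big]\Big|\le6\beta.\tag{6}$$

Draw an independent uniform node $\tilde v$ of layer $t+1$, and put
$$\Psi=\mathbf 1\{T_s=t,\ \tilde v\in O_{s,t}\}\,\frac m{|O_{s,t}|}\ \in[0,4/3].$$
The two terms of (6) equal $\mathbb E[\Psi\varphi(v_{t+1})]$ and $\mathbb E[\Psi\varphi(\tilde v)]$.

Let $\sigma'$ be obtained from $\sigma$ by exchanging the predecessors of $v_{t+1}$ and $\tilde v$. Let $U$ consist of these two nodes and their predecessors. The map $(\sigma,\tilde v)\mapsto(\sigma',v_{t+1})$ is an involution, so it preserves the uniform law. It exchanges the roles of the two nodes.

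For every fixed transcript, this map also preserves $\Psi$. Indeed, $\Psi\neq0$ requires a condition on the path's links below level $t$, which are unchanged. It also requires that both exchanged links be $s$-hidden, which depends only on $U$ and $H_s$. When both are hidden, $O_{s,t}$ is unchanged as well.

Finally, $\Psi$ vanishes unless $U\cap H_s=\emptyset$, and in that case $\Pi^s$ is a prefix of $\Pi_U$. So for fixed $(\sigma,\tilde v)$, the quantity $\Psi\varphi(v_{t+1})$ is a function of $\Pi_U$. We pass from $\sigma$ to $\sigma'$ by deleting two links and adding two. By Lemma 4, generating the transcript under $\sigma'$ instead of $\sigma$ changes the expectation by at most $\frac43\cdot4\beta\le6\beta$. After this change, the involution identifies the expectation with $\mathbb E[\Psi\varphi(\tilde v)]$. This proves (6).

**Step 2: the path usually retains a hidden link.** Let $\mathrm{run}_s(v)\le k$ be the number of consecutive $s$-exposed links at the start of the forward path from $v$. On the event $T_s=t<k$, we have
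$$T_{s+1}-T_s=1+\mathrm{run}_{s+1}(v_{t+1}).$$
The set $H_{s+1}$ is determined by $\Pi^s$, so (6) applies to $\varphi=\mathrm{run}_{s+1}/k$. Summing over $s<r$ and $t<k$ gives
$$\mathbb ET_r\le1+r+6rk^2\beta+\frac4{3m}\,\mathbb E\sum_{s<r:\,T_s<k}\ \sum_{v\in O_{s,T_s}}\mathrm{run}_{s+1}(v).$$

The double sum counts each exposed link at most once. For a fixed $s$, the forward paths are disjoint. Now suppose that a link at level $t'$ is counted at time $s$. Then all links of its path at levels $T_s+1,\dots,t'$ are $(s+1)$-exposed. To be counted at a later time $s'$, its path would need an $s'$-hidden link at level $T_{s'}\in(T_s,t')$, which is impossible.

Using $k=20r$ and (3), we get
$$\mathbb ET_r\le\frac k{10}+\frac k{20}+\frac k{10}=\frac k4.$$
Hence $\Pr[T_r<k]\ge3/4$.

**Step 3: the label is unpredictable.** Apply (6) with $s=r$. Let $\varphi(v)$ be the distance from $y$ to the label at the end of the forward path from $v$.

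Exactly $m/2$ nodes of any layer lead to each label. So each label accounts for at least one third of a nonempty $O_{r,t}$, and the average of $\varphi$ over this set is at least $\frac13y+\frac13(1-y)=\frac13$. Summing over $t$ and using (3),
$$\mathbb E|y-\mathrm{label}(v_k)|\ge\frac34\cdot\frac13-6k\beta\ge\frac15 .\qquad∎$$

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 7

For a batch $S$ of group $i$, define $\xi_S=L_S(w^*)-L_{D_i}(w^*)$ and
$$\xi'_S=\max_{w\in\mathcal W}\Big\{L_{D_i}(w^*)+\langle g_i^*,w-w^*\rangle-\frac\mu4\|w-w^*\|^2-L_S(w)\Big\}.$$
Let $\hat w$ be the maximizer. Convexity gives $\xi'_S\le L_{D_i}(\hat w)-L_S(\hat w)$.

The objective is $\mu/2$-strongly concave, and replacing one record adds a $2/n$-Lipschitz function to it. So $\hat w$ moves by at most $4/(\mu n)$, and stability [BE02] gives $\mathbb E\xi'_S\le4/(\mu n)$. Also $\mathbb E\xi_S=0$.

Both variables change by at most $1/|S|$ when one record is replaced. They are therefore sub-Gaussian with variance proxy $1/(4n)$. Let $\xi$ be the maximum of these at most $4p$ variables. The sub-Gaussian maximal inequality gives the stated bound on $\mathbb E\xi$. ∎

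### B.2 Proof of Theorem 6

**Privacy:** One step costs a record in $S_i$ at most $(1+4d\lambda_{t,i})/|S_i|^2$. A small batch is used only while the group's cumulative weight is at most $T/Q$. The cumulative weight on a large batch is at most $T$. By the choice of $n_0$ and $n_1$, every record has total cost at most $\rho^2$.

**Utility:** Fix a phase $j$, condition on the earlier phases, and write $\mu=\mu_j$. Let $(w^*,\lambda^*)$ be a saddle point of $\sum_i\lambda_iL_{D_i}(w)+\psi(w)$ over $\mathcal W$ and the simplex, with value $V^*$. Strong convexity gives
$$\mu\|w^*-c_j\|^2\le R(c_j)-R(w^*)\le\|w^*-c_j\|,$$
so $w^*\in\mathcal W_j$. By optimality, there are $g_i^*\in\partial L_{D_i}(w^*)$ with
$$\Big\langle\sum_i\lambda_i^*g_i^*+\nabla\psi(w^*),\,w-w^*\Big\rangle\ge0\qquad\text{for all }w\in\mathcal W.\tag{7}$$

For the analysis, draw the large batches of all groups in advance, and apply Lemma 7 to the $2p$ batches of the phase. Each has at least $T$ records and $\mu\ge T^{-1/2}$, so $\mathbb E\xi=O(\sqrt{\log(2p)/T})$.

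Let $\phi_t(w,\lambda)=\sum_i\lambda_iL_{S_i}(w)+\psi(w)$, with the batches in use at step $t$. Lemma 7 and (7) give
$$\phi_t(w_t,\lambda^*)\ge V^*+\frac\mu4\|w_t-w^*\|^2-\xi,\qquad\phi_t(w^*,\lambda_t)\le V^*+\xi.\tag{8}$$

The function $\phi_t$ is fixed before the noise of step $t$ is drawn. The update direction for $w$ is an unbiased subgradient of $\phi_t(\cdot,\lambda_t)$, with second moment at most $5$. The vector $y_t$ is unbiased for the batch losses, and $\mathbb E\|y_t\|_\infty^2=O(\log(2p))$.

We use the standard regret bounds with step size $\eta=T^{-1/2}$. For projected gradient descent with directions $g_t$, the regret is at most $\frac1{2\eta}+\frac\eta2\sum_t\|g_t\|^2$. For exponential weights, it is at most $\frac{\log p}\eta+\frac\eta2\sum_t\|y_t\|_\infty^2$. Against the fixed comparators $w^*$ and $\lambda^*$, these give
$$\mathbb E\sum_t\big(\phi_t(w_t,\lambda^*)-\phi_t(w^*,\lambda_t)\big)=O(\sqrt T\log(2p)).$$
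Write $w_j^*$ for $w^*$. By (8) and Jensen's inequality,
$$\mu_j\,\mathbb E\|c_{j+1}-w_j^*\|^2=O(\log(2p)/\sqrt T).\tag{9}$$

Optimality of the points $w_j^*$ gives $R(w_0^*)\le\min R+\mu_0/2$ and
$$R(w_j^*)\le R(w_{j-1}^*)+\mu_{j-1}\|c_j-w_{j-1}^*\|^2\qquad(j\ge1).$$
Moreover, $R(c_{J+1})\le R(w_J^*)+\|c_{J+1}-w_J^*\|$ and $\mu_J=\sqrt T$. Summing and using (9), the expected excess risk is $O((J+1)\log(2p)/\sqrt T)$.

**Rounds and records:** The total weight in a phase is $T$, so fewer than $Q$ groups receive a large batch in each phase. Set $Q=\lceil r/(1+\log_2K)\rceil$. For $T\le K$, the number of rounds is at most $1+(J+1)(Q-1)\le r$. Since $Q\le p^{2/3}$, the number of records is at most
$$(J+1)(pn_0+Qn_1)=\tilde O\Big(pT+\frac{p\sqrt T}\epsilon+\frac{p\sqrt{dT/r}}\epsilon\Big).$$
Taking the largest power of two $T$ that fits the budget gives the theorem. If none fits, the claimed bound is trivial. ∎

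## C Missing Proofs in Section 5

### C.1 Proof of Theorem 8

**Privacy:** Each record is used in one message, which costs it at most $\rho^2$.

**The local solver:** Each evaluation uses records that are independent of the evaluation point. With $n_v=\tilde O(\zeta^{-2}+(\zeta\rho)^{-1})$, all published values are within $\zeta$ of the population losses, except with probability $\alpha/2$. Accurate evaluations give, for $w\in B(c,\gamma)$,
$$|\tilde f(w)-f(w)|\le\zeta,\qquad\|\tilde\lambda(w)-\lambda(w)\|_1\le e^{2\zeta/\gamma}-1\le\frac\alpha{32},\qquad\frac{\tilde\lambda_i(w)}{\tilde\lambda_i(c)}\le e^{2+4\zeta/\gamma}\le e^3.$$

Let $w^*$ minimize $f$ over $\mathcal W$. Fix one call to the solver and put $w^\circ=(1-\tau)x+\tau w^*$. Every point of $\mathcal C$ is within $\tau^{3/2}=\gamma$ of $c$, and within $\tau$ of $w^\circ$.

Neither $w_s$ nor its evaluation depends on $i_s,\dots,i_N$, so in the analysis we may reveal the indices one at a time. Let $m_s$ be the conditional mean of $g_s$ just before $i_s$ is revealed. When the evaluations are accurate, the cap $e^3$ is inactive and $m_s=\sum_i\tilde\lambda_i(w_s)\nabla L_{D_i}(w_s)$. This vector is within $\alpha/32$ of a subgradient of $f$ at $w_s$. By convexity,
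$$f(\bar w)-f(w^\circ)\le\frac1N\sum_s\langle m_s,w_s-w^\circ\rangle+\frac{\tau\alpha}{32}.$$

The terms $\langle m_s-g_s,w_s-w^\circ\rangle$ are martingale differences that are conditionally sub-Gaussian with scale $O(\tau)$. With high probability their average is $\tilde O(\tau/\sqrt N)$, and $\max_s\|g_s\|=\tilde O(1)$. The regret bound of projected gradient descent then gives
$$\frac1N\sum_s\langle g_s,w_s-w\rangle=\tilde O(\gamma/\sqrt N)\qquad\text{for all }w\in\mathcal C.$$

Recall that $\gamma\le\tau$, and choose $N=\tilde O(\alpha^{-2})$ large enough. Then, with probability at least $1-\alpha$, all evaluations are accurate and every call satisfies
$$f(\bar w)-f(w^\circ)\le\tau\min_{z\in Z}\langle\bar g,z-w^*\rangle+\frac{\tau\alpha}{16}.\tag{10}$$
We work on this event from now on.

**The outer loop:** We show that a stage which starts with $f(x)-f(w^*)\le\Delta$ ends with $f(x)-f(w^*)\le\Delta/2$. The hypothesis holds initially with $\Delta=1$.

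Since $2\zeta\le\tau\Delta/8$, each acceptance decreases $f(x)$ by at least $\tau\Delta/8$. So a stage has at most $8/\tau$ acceptances.

Suppose that the gap exceeds $\Delta/2$ at the end of the stage. Since $f(x)$ never increases, it exceeds $\Delta/2$ throughout. At every rejection we then have
$$f(\bar w)\ge f(x)-\tfrac38\tau\Delta,\qquad f(w^\circ)\le f(x)-\tfrac12\tau\Delta .$$
Thus $f(\bar w)-f(w^\circ)\ge\tau\alpha/8$, and (10) shows that $w^*\in H$.

The set $H$ is a closed convex subset of $\mathcal W$ that is disjoint from $Z$. Its distance from $v$ is therefore at least $\sqrt\tau$, and projecting onto it decreases $\|v-w^*\|^2$ by at least $\tau$. So there are at most $1/\tau$ rejections. The stage would then have at most $9/\tau$ iterations, which is a contradiction.

At termination, $f(x)-f(w^*)\le\alpha$, so the excess risk is at most $2\alpha$. The failure event adds at most $\alpha$ in expectation.

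**Rounds and records:** There are $O(\tau^{-1}\log(1/\alpha))$ calls to the solver. Each uses one round, in addition to the initial request. In total there are $\tilde O(\alpha^{-8/3})$ evaluations and gradient messages. An evaluation uses $pn_v=\tilde O(p\alpha^{-4}/\epsilon)$ records, and a gradient message uses $\tilde O(\sqrt d/\epsilon)$. ∎

## D A Single Curator

The following observation shows that Theorem 2 needs some assumption on the assignment of groups.

**Proposition 10.** *If one curator holds all groups, then for $\alpha\in(0,1]$ there is an $(\epsilon,\delta)$-DP two-round protocol with expected excess risk $O(\alpha)$ that uses $\tilde O((p+\sqrt d)\alpha^{-10}/\epsilon)$ records.*

*Proof.* Fix $c\in\mathcal W$, and let $\psi(w)=\frac\alpha2\|w-c\|^2$ and $N=\lceil\alpha^{-4}\rceil$. Define $w^*,\lambda^*,g_i^*$ and $V^*$ as in Appendix B.2, with $\mu=\alpha$. For a tuple $I\in[p]^N$, let $F_I=\max_{i\in I}L_{D_i}+\psi$, with minimizer $w_I$ and minimum $V(I)$.

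In the first round, request $n$ records from every group, and let $\hat V(I)$ be the empirical counterpart of $V(I)$. Sampling $N$ indices from $\lambda^*$ shows that there is a tuple $I_0$ in the support of $\lambda^*$ whose average of the $g_i^*$ is within $N^{-1/2}$ of $\sum_i\lambda_i^*g_i^*$. By Lemma 7 and (7),
$$\hat V(I_0)\ge V^*-\xi+\min_{a\ge0}\Big(\frac{\alpha a^2}4-\frac a{\sqrt N}\Big)\ge V^*-\xi-\alpha^3 .$$
Hoeffding's inequality at the points $w_I$ gives
$$\mathbb E\max_I\big(\hat V(I)-V(I)\big)=O\big(\sqrt{N\log(2p)/n}\big).$$

The score $\hat V$ has sensitivity $1/n$. The exponential mechanism [MT07] therefore selects, with $\epsilon$-DP, a tuple $\hat I$ whose expected score is within $O(N\log(2p)/(n\epsilon))$ of the best. For $n=\tilde O(\alpha^{-10}/\epsilon)$, we obtain $\mathbb E[V^*-V(\hat I)]=O(\alpha^3)$.

In the second round, apply the one-round protocol of Theorem 6 to the groups in $\hat I$, with fresh records and loss $(\ell+\psi)/2$. With $\tilde O(N\alpha^{-6}+N\sqrt d\,\alpha^{-3}/\epsilon)$ records, its output is $O(\alpha^3)$-suboptimal for $F_{\hat I}$ in expectation. The same holds for $w^*$, because $F_{\hat I}(w^*)\le V^*$.

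By $\alpha$-strong convexity, the expected distance between the output and $w^*$ is $O(\alpha)$. Finally, $R(w^*)\le\min R+\alpha/2$. The two rounds use disjoint records, so the protocol is $(\epsilon,\delta)$-DP. ∎
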